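# A Nearest-Point Proof of a Corrected Invexity Theorem in Continuous-Time Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

De Oliveira and Rojas-Medar stated that, at a solution $y$ of a continuous-time nonlinear program, a nonempty bounded set of Kuhn-Tucker multipliers makes the active constraints invex with a common, essentially bounded kernel $\eta(x(t),y(t))$. This is false as printed. We show that the same hypotheses give a common kernel that is measurable and depends explicitly on time. The proof is a short nearest-point argument and uses no duality theory. The kernel is essentially bounded if the convex hull of the active gradients stays uniformly away from the origin. Examples show that neither change to the statement can be dropped. We also correct two companion results, the converse under a uniform Slater condition and a bounded cost gradient.

*Key words:* Continuous-time programming, invexity, bounded multipliers, nearest point.

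## 1 Introduction

The subject of this note is the problem

$$
\left.\begin{aligned}
&\text{Minimize } \phi(x)=\int_0^T f(x(t),t)\,dt,\\
&\text{subject to } g(x(t),t)\le 0 \text{ a.e. in } [0,T],\quad x\in X,
\end{aligned}\right\}\qquad\text{(CNP)}
$$

where $X\subset L^n_\infty[0,T]$ is nonempty, open and convex, and $g=(g_1,\dots,g_m)$.

Continuous-time programs go back to Bellman [2]. Zalmai [15] studied their Lagrangian duality, and recent constraint qualifications can be found in [10] and [11]. In finite dimensions, Hanson [7] related invexity to the Kuhn-Tucker theorem. De Oliveira and Rojas-Medar [13] proposed a version for (CNP). Their main result, Theorem 3.1 of [13], is the following statement.

> **(S)** If $y$ is optimal and its set of Kuhn-Tucker multipliers is nonempty and bounded, then there is a map $\eta$ such that, for every $x\in X$, the function $\eta(x(\cdot),y(\cdot))$ is essentially bounded and
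> $$g_i(x(t),t)-g_i(y(t),t)\ge \nabla g_i'(y(t),t)\,\eta(x(t),y(t))\quad\text{a.e.}$$
> for each constraint that is active almost everywhere along $y$.

Their argument passes through a pair of continuous linear programs, a Fritz John theorem, stability of a perturbation function, and the strong duality theorem of [15].

**Statement (S) is false, so it cannot be proved at its printed strength.** There may be no bounded kernel (Example 3.3), and there may be no kernel that depends only on $x(t)$ and $y(t)$ (Example 3.4). We prove what remains. Under the hypotheses of (S), even without optimality, the inequality holds for all $x\in X$ with one explicit measurable kernel $\eta(x(t),t)$ (Theorem 3.1). The theorem also gives a sufficient condition for this kernel to be bounded. When the constraint gradients are bounded, no weaker condition on the first-order data suffices (Proposition 3.5).

The proof takes the point $p(t)$ nearest to the origin in the convex hull of the active gradients. If $p$ vanished on a set of positive measure, the multipliers would be unbounded. So $p\neq0$ a.e., and a multiple of $-p$ is a kernel. The only outside result needed is that a continuous convex function attains its minimum on a nonempty closed bounded convex subset of a Hilbert space [4, Corollary 3.23]. No theorem of the alternative or measurable selection theorem is used. We know of no other proof of the corrected continuous-time statement.

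The finite-dimensional ingredients are known. The link between bounded multipliers and positively independent gradients is due to Gauvin [5]. Ha and Luu [6] derived invexity from constraint qualifications, and Martínez-Legaz [8] characterized invexity with a common kernel through Gale's theorem of the alternative. The nearest-point inequality is classical; see Wolfe [14]. Our kernel is modelled on the rescaled gradient used for a single function by Ben-Israel and Mond [3], and on its least-norm subgradient form in Nishioka [12, formula (A3)]. Time-dependent kernels are customary in variational problems [9]. The degeneracy behind Example 3.3 also occurs in optimal control with mixed constraints [1].

Section 2 contains the notation and the nearest-point lemma. Section 3 contains the main theorem, the counterexamples, and corrected forms of the other two theorems of [13].

## 2 Preliminaries

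We keep the standing assumptions of [13]. The functions $f$ and $g_i$, $i\in I=\{1,\dots,m\}$, are defined on $V\times[0,T]$, where $V\subset\mathbb R^n$ is open and contains the values of the elements of $X$. They are continuously differentiable in the first argument. For each $x\in X$, the functions $f(x(\cdot),\cdot)$ and $g_i(x(\cdot),\cdot)$ are measurable and essentially bounded. A prime denotes transposition, $|\cdot|$ is the Euclidean norm, and $1_E$ is the indicator function of $E$.

Let $\mathbb F$ be the feasible set. For a given $y\in\mathbb F$, write

$$a_0(t)=\nabla f(y(t),t),\qquad a_i(t)=\nabla g_i(y(t),t),\quad i\in I.$$

Since $X$ is open, these are limits of measurable difference quotients, so they are measurable. Put

$$I(y)=\{i\in I: g_i(y(t),t)=0\text{ a.e.}\},\qquad J(t)=\{i\in I: g_i(y(t),t)=0\}.$$

The constraints indexed by $I(y)$ are those in (S). When $I(y)$ is empty, (S) is vacuous. Otherwise define

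$$\delta(t)=\operatorname{dist}\big(0,\operatorname{conv}\{a_i(t):i\in I(y)\}\big).$$

For $\varepsilon\ge0$, let $M_\varepsilon$ be the set of all $\lambda\in L^m_\infty[0,T]$ such that, almost everywhere,

$$\lambda_i(t)\ge0,\qquad \lambda_i(t)g_i(y(t),t)=0\quad(i\in I),\qquad \Big|a_0(t)+\sum_{i\in I}\lambda_i(t)a_i(t)\Big|\le\varepsilon .$$

Then $M_0$ is the set of Kuhn-Tucker multipliers: the stationarity condition of [13], in which $a_0+\sum_i\lambda_ia_i$ is integrated against every element of $L^n_\infty[0,T]$, says exactly that this function vanishes a.e. As in the proof given in [13], boundedness of the multipliers means that $M_0$ is a bounded subset of $L^m_\infty[0,T]$.

**Lemma 2.1** *Let $D\subset[0,T]$ be measurable and let $v_1,\dots,v_k:D\to\mathbb R^n$ be measurable, $k\ge1$. There are measurable functions $\mu_i\ge0$ with $\sum_i\mu_i=1$ such that $p=\sum_i\mu_iv_i$ satisfies*

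$$v_i'(t)p(t)\ge|p(t)|^2\quad\text{a.e. in } D,\quad i=1,\dots,k. \tag{1}$$

*In particular, for almost every $t\in D$, $p(t)$ is the point of $\operatorname{conv}\{v_1(t),\dots,v_k(t)\}$ nearest to the origin.*

**PROOF.** Put $w=(1+\sum_i|v_i|^2)^{-1}$. The functional $Q(\mu)=\int_D w\,|\sum_i\mu_iv_i|^2dt$ is convex and continuous on $L_2^k(D)$. It therefore has a minimizer $\mu$ on the nonempty closed bounded convex set $\{\mu\ge0,\ \sum_i\mu_i=1\text{ a.e.}\}$.

Let $E\subset D$ be measurable and let $e_i$ be the $i$-th unit vector. For $0\le s\le1$, the function $\mu+s1_E(e_i-\mu)$ belongs to the same set. Differentiating $Q$ at $s=0^+$ gives

$$\int_E w\,(v_i-p)'p\,dt\ge0 .$$

As $E$ is arbitrary, (1) follows. By (1), each $q$ in the convex hull satisfies $q'p\ge|p|^2$, whence $|q|\ge|p|$. ∎

## 3 Main Results

The case $\varepsilon=0$ of the first theorem has the hypotheses of (S), with optimality omitted.

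**Theorem 3.1** *Let $y\in\mathbb F$ with $I(y)\ne\emptyset$, and let $\varepsilon\ge0$. Suppose that $M_0$ is nonempty and $M_\varepsilon$ is bounded. Then $\delta>0$ a.e., and there is $\eta:V\times[0,T]\to\mathbb R^n$ such that, for almost every $t$,*

$$g_i(u,t)-g_i(y(t),t)\ge\nabla g_i'(y(t),t)\,\eta(u,t)\quad\text{for all } u\in V,\ i\in I(y). \tag{2}$$

*For every $x\in X$, the function $\eta(x(\cdot),\cdot)$ is measurable. It is essentially bounded if $\operatorname{ess\,inf}\delta>0$, and this condition holds if $\varepsilon>0$.*

**PROOF.** Choose $K>0$ such that $\sum_i\lambda_i<K$ a.e. for all $\lambda\in M_\varepsilon$. Apply Lemma 2.1 on $[0,T]$ to the gradients $a_i$, $i\in I(y)$, and set $\mu_i=0$ for $i\notin I(y)$. Then $|p|=\delta$ a.e.

Take $\lambda\in M_0$ and let $E=\{t:K|p(t)|\le\varepsilon\}$. The function $\tilde\lambda=\lambda+K1_E\,\mu$ is nonnegative, satisfies complementary slackness, and has $a_0+\sum_i\tilde\lambda_ia_i=K1_E\,p$. Hence $\tilde\lambda\in M_\varepsilon$. But $\sum_i\tilde\lambda_i\ge K$ a.e. on $E$, so $E$ is null. Thus $\delta>\varepsilon/K\ge0$ a.e.

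Define

$$r(u,t)=\max\Big\{0,\ \max_{i\in I(y)}\big(-g_i(u,t)\big)\Big\},\qquad \eta(u,t)=-r(u,t)\,\frac{p(t)}{|p(t)|^2}, \tag{3}$$

with $\eta=0$ on the null set where $p=0$. By (1), for almost every $t$, all $u\in V$ and all $i\in I(y)$,

$$a_i'(t)\eta(u,t)\le-r(u,t)\le g_i(u,t)=g_i(u,t)-g_i(y(t),t).$$

This is (2). The last assertions follow because $|\eta|=r/\delta$ and $r(x(\cdot),\cdot)$ is measurable and essentially bounded for every $x\in X$. ∎

**Remark 3.2** (a) If $g$ does not depend explicitly on $t$, the nearest point $p(t)$ is determined by $y(t)$, so (3) has the form $\eta(u,y(t))$. If also $\operatorname{ess\,inf}\delta>0$, the conclusion of (S) holds exactly as printed.

(b) The proof also covers constraints that are active only part of the time, whether or not $I(y)$ is empty. Run it on each of the finitely many measurable sets where $J(t)$ is constant and nonempty, with $J(t)$ in place of $I(y)$ and with $\mu$ extended by zero. Put $p=\eta=0$ where $J(t)=\emptyset$. This gives (2) and $a_i'(t)p(t)>0$ for almost every $t$ and all $i\in J(t)$. If $\varepsilon>0$, the kernel is again essentially bounded along each $x\in X$.

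The next two examples show that both differences between (S) and Theorem 3.1 are forced. In each we take $T=m=1$, $X=L^n_\infty[0,1]$ and $f=-g$, and we have $g(y(t),t)=0$ and $a_1(t)\ne0$ a.e. Then $\phi(x)\ge0=\phi(y)$ on $\mathbb F$, so $y$ is optimal. Stationarity reads $(\lambda-1)a_1=0$, so $\lambda\equiv1$ is the only multiplier. The hypotheses of (S) therefore hold, however the boundedness of the multipliers is interpreted.

**Example 3.3** (No bounded kernel.) Let $n=2$, $g(u)=u_1u_2$ and $y(t)=(t,0)'$, so that $a_1(t)=(0,t)'$. At the feasible point $x\equiv(1,-1)'$, the invexity inequality is

$$-1\ge t\,\eta_2\quad\text{a.e. in }[0,1].$$

Every solution has $\eta_2\le-1/t$. No solution is essentially bounded, or even integrable, however it is allowed to depend on $t$ and $x$. Thus (S) fails for polynomial data independent of time.

The example also locates a gap in [13]. The last component of equation (8) there becomes $t\,(u_*)_2(t)=1$ a.e., so the essentially bounded multiplier $u_*$ used in that proof does not exist.

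**Example 3.4** (No kernel of the form $\eta(x(t),y(t))$.) Let $n=1$, $y\equiv0$ and $g(u,t)=\alpha(t)u-u^2$, where $\alpha=1$ on $[0,\tfrac12]$ and $\alpha=-1$ on $(\tfrac12,1]$. Here $\delta\equiv1$ and every $M_\varepsilon$ is bounded. At $x\equiv1$, the number $\eta(1,0)$ would have to satisfy $\alpha(t)-1\ge\alpha(t)\eta(1,0)$ a.e. This requires both $\eta(1,0)\le0$ and $\eta(1,0)\ge2$.

The condition $\operatorname{ess\,inf}\delta>0$ is sharp in the following sense.

**Proposition 3.5** *Let $y\in\mathbb F$, with $I(y)$ and $M_0$ nonempty and $a_1,\dots,a_m$ essentially bounded. Suppose that $\operatorname{ess\,inf}\delta=0$. Then there is a problem (CNP) whose data have the same values and gradients along $y$, for which $y$ is optimal and, at some $x\in X$, the constraints indexed by $I(y)$ have no common essentially bounded kernel.*

**PROOF.** Take $\lambda\in M_0$ and put

$$\tilde g_i(u,t)=g_i(y(t),t)+a_i'(t)(u-y(t))-|u-y(t)|^2,$$

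$$\tilde f(u,t)=f(y(t),t)-\sum_{i\in I}\lambda_i(t)\tilde g_i(u,t).$$

These functions satisfy the standing assumptions and have the required values and gradients. Since $\lambda\ge0$, the point $y$ is optimal for the new problem.

Choose a constant vector $h\ne0$ with $x=y+h\in X$. If $\zeta(t)$ satisfies the invexity inequalities at $x$, then $a_i'(h-\zeta)\ge|h|^2$ a.e. for $i\in I(y)$. Taking convex combinations gives $\delta\,|h-\zeta|\ge|h|^2$ a.e., so $\zeta$ is not essentially bounded. ∎

We turn to the other two theorems of [13]. Nothing below is needed for Theorem 3.1. Both of them also require correction.

**Example 3.6** (a) Theorem 3.2 of [13] adds to the hypotheses of (S) that some active constraint is negative a.e. along some $x\in X$. It concludes that there is a nontrivial kernel $\eta(x(t),y(t))$ for KT-invexity, which means that (4) below holds with $\eta_x(t)=\eta(x(t),y(t))$.

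Take Example 3.4 with $\alpha(t)=t-\tfrac12$ instead. The hypotheses hold, since $g(1,t)<0$. For $u\neq0$, the function equal to $u$ where $|\alpha(t)|\le|u|$ and to $0$ elsewhere is feasible. Hence $\alpha(t)\eta(u,0)\le0$ for almost every $t$ near $\tfrac12$, which forces $\eta(u,0)=0$. Taking $x=y$ gives $\eta(0,0)=0$ in the same way. So the kernel is trivial.

(b) Theorem 3.4 of [13] states that invexity of the active constraints at an optimal solution implies the Kuhn-Tucker conditions. Take $n=m=1$, $X=L_\infty[0,T]$, $f(u)=u$ and $g(u)=u^2$. The constraint is convex, hence invex, and $y\equiv0$ is the only feasible point. Stationarity at $y$ reads $1=0$.

The corrected statements use one more elementary fact.

**Lemma 3.7** *Let $y\in\mathbb F$, let $\sigma\in\{1,-1\}$ and let $d:[0,T]\to\mathbb R^n$ be measurable. Suppose that, for all $t$ in a set $E$ of positive measure, $\sigma a_0'(t)d(t)<0$ and $a_i'(t)d(t)<0$ for $i\in J(t)$. Then $\sigma\phi(x)<\sigma\phi(y)$ for some $x\in\mathbb F$.*

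**PROOF.** After rescaling, $|d|\le1$. Consider integers $k$ so large that the closed ball of radius $1/k$ about $y$ lies in $X$. Let $E_k$ be the measurable set of $t\in E$ at which $u=y(t)+d(t)/k$ satisfies $g(u,t)\le0$ and $\sigma f(u,t)<\sigma f(y(t),t)$. By differentiability of $f$ and of the constraints in $J(t)$, and continuity of the others, almost every $t\in E$ lies in some $E_k$. So some $E_k$ has positive measure, and $x=y+1_{E_k}d/k$ is as required. ∎

**Theorem 3.8** *Let $y$ be optimal, with $I(y)\neq\emptyset$ and $M_0$ nonempty and bounded. Then there are functions $\eta_x\in L^n_\infty[0,T]$, $x\in\mathbb F$, not all zero, such that*

$$\phi(x)-\phi(y)\ge\int_0^Ta_0'\eta_x\,dt,\qquad a_i'\eta_x\le0\ \text{ a.e.},\quad i\in I(y). \tag{4}$$

**PROOF.** Take $p$ from Remark 3.2(b), which is nonzero a.e. because $I(y)\neq\emptyset$. Put

$$d=-\frac{p}{(1+|p|)(1+|a_0|)},\qquad c=\int_0^Ta_0'd\,dt .$$

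Then $a_i'(t)d(t)<0$ for almost every $t$ and all $i\in J(t)$. If $c\le0$, take $\eta_x=d$ for all $x$. If $c>0$, take $\eta_x=(\phi(x)-\phi(y))\,d/c$. In both cases (4) follows from the optimality of $y$. In the second case $a_0'd>0$ on a set of positive measure, so Lemma 3.7 with $\sigma=-1$ gives $x\in\mathbb F$ with $\phi(x)>\phi(y)$, and then $\eta_x\ne0$. ∎

**Theorem 3.9** *Let $y$ be optimal and let $a_0$ be essentially bounded. Suppose that there are $\hat x\in X$ and $c>0$ with $g_i(\hat x(t),t)\le-c$ a.e. for all $i\in I$. Then the following are equivalent.*

*(a) $M_0$ is nonempty and $M_\varepsilon$ is bounded for some $\varepsilon>0$.*

*(b) For each $x\in X$ there is $\zeta\in L^n_\infty[0,T]$ such that $g_i(x(t),t)-g_i(y(t),t)\ge a_i'(t)\zeta(t)$ for almost every $t$ and all $i\in J(t)$.*

**PROOF.** By Remark 3.2(b), (a) implies (b).

Assume (b) and take the function $\zeta$ associated with $\hat x$. Then $a_i'(t)\zeta(t)\le-c$ for almost every $t$ and all $i\in J(t)$. Let $C=\operatorname{ess\,sup}|a_0'\zeta|$. On each set where $J(t)$ is constant, apply Lemma 2.1 to $a_0$ together with the $a_i$, $i\in J(t)$, and set the other weights equal to zero.

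If $p\ne0$ on a set of positive measure, Lemma 3.7 with $\sigma=1$ and $d=-p$ contradicts optimality. Hence

$$\mu_0a_0+\sum_{i\in I}\mu_ia_i=0\quad\text{a.e.}$$

Multiplying by $\zeta$ gives $c(1-\mu_0)\le C\mu_0$, that is, $\mu_0\ge c/(c+C)$ a.e. Therefore $(\mu_i/\mu_0)_{i\in I}\in M_0$. Finally, for any $\varepsilon\geq0$ and $\lambda\in M_\varepsilon$,

$$c\sum_{i\in I}\lambda_i\le-\sum_{i\in I}\lambda_ia_i'\zeta\le C+\varepsilon|\zeta|\quad\text{a.e.},$$

so $M_\varepsilon$ is bounded. ∎
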